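# Smooth Lyapunov Functions for Integral-Input-Output to State Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingalls showed that a forward complete, locally Lipschitz system is integral-input-output to state stable (iIOSS) exactly when it has a continuous Lyapunov function, and asked whether this function can always be chosen smooth. We show that it can, for any input value set containing zero and without forward completeness. If the input gain bounds the growth of the local Lipschitz constants of the dynamics, the smooth function has exactly the gains of the given iIOSS estimate and reproduces its overshoot bound up to an arbitrarily small constant. An example shows that this growth condition is sharp. For dynamics which are only continuous, we characterize the existence of a smooth Lyapunov function by two conditions on trajectories in which no gains appear. In that generality iIOSS itself does not suffice, even for Hölder dynamics.

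## 1 Introduction

This paper concerns detectability of the system

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)). \tag{1}$$

The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^p$ are continuous, with $f(0,0)=0$ and $h(0)=0$. The input value set $\mathbb U\subseteq\mathbb R^m$ is any set containing $0$. We call the system *locally Lipschitz* if $f(\cdot,\mu)$ is locally Lipschitz, uniformly for $\mu$ in bounded subsets of $\mathbb U$. Neither this property nor forward completeness is assumed unless stated.

Input-output to state stability (IOSS) bounds the state by a decaying transient and the suprema of past inputs and outputs. Krichman, Sontag and Wang [8] characterized it by smooth Lyapunov functions; see [4] for recent work on the input-free case in infinite dimensions. Replacing the suprema by integrals gives the weaker iIOSS property. When $h=0$ this is integral input to state stability (iISS), for which smooth Lyapunov functions were obtained by Angeli, Sontag and Wang [2]. Decompositions of iISS into zero-input stability and a bounded-energy condition are given in [1, 3, 6].

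The closest earlier work is that of Ingalls [7]. For forward complete systems with locally Lipschitz $f$ and $h$, it shows that iIOSS is equivalent to the existence of a *continuous* Lyapunov function. A smooth function is obtained there for compact $\mathbb U$, and the general case is posed as an open question. We know of no later answer. The converse theorem of Schiller and Müller [12] treats a different, incremental and time-discounted property, and it also yields a continuous function.

We answer the question affirmatively and go further in two directions.

First, we keep the gains. The construction in [7] enlarges the input gain, and Rosier and Sontag [11] showed that smoothing a storage function can force an increase in gain. For iIOSS we prove that no increase is needed when the input gain dominates the local Lipschitz constants of $f$. For every locally Lipschitz system, the output gain is kept, and the input gain need only be changed at large arguments.

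Second, for continuous $f$ and $h$, we give a necessary and sufficient test for the existence of a smooth Lyapunov function which requires no estimate at all. One consequence is that, for forward complete analytic systems without inputs, iIOSS coincides with classical zero-detectability.

The constructions in [2, 7] maximize over trajectories leaving a point. We instead minimize over trajectories arriving at the point, as in the *required supply* of Willems [14]. Nearly minimizing trajectories then have bounded energy and stay in a compact set. This is what removes the need for forward completeness and for an extra penalty on the input.

### 1.1 Basic Definitions and Notation

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about $0$, and $A(r,R)=\{\xi:r\le|\xi|\le R\}$ for $0<r<R$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings, and *smooth* means $C^\infty$. We use the elementary fact that a finite nondecreasing function on $\mathbb R_{\ge0}$ which tends to zero at $0$ has a $\mathcal K_\infty$ majorant.

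An *input* is a measurable, locally essentially bounded function with values in $\mathbb U$. A *trajectory* on an interval is a pair $(x,u)$ in which $u$ is an input and $x$ is a locally absolutely continuous solution of (1). Solutions need not be unique.

## 2 The Integral-Input-Output to State Stability Property

**Definition 2.1** System (1) is *iIOSS* if there are $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and gains $\gamma_1,\gamma_2\in\mathcal K$ such that every trajectory on an interval $[0,t]$ satisfies

$$\alpha(|x(t)|)\le\beta(|x(0)|,t)+\int_0^t\gamma_1(|h(x(s))|)+\gamma_2(|u(s)|)\,ds. \tag{2}$$

For forward complete, locally Lipschitz systems this is the definition in [7]. Our trajectory test uses relaxed (convexified) inputs. Put

$$F_M(\xi)=\overline{\mathrm{co}}\,\{f(\xi,\mu):\mu\in\mathbb U,\ |\mu|\le M\}.$$

**Definition 2.2** A locally absolutely continuous curve $x:[0,T)\to\mathbb R^n$, with $T\le\infty$, is *finitely excited* if

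- $h(x(\cdot))$ is bounded and vanishes outside a set of finite measure, and
- there are $M\ge 0$ and an integrable $\lambda:[0,T)\to[0,1]$ such that, almost everywhere,

$$\dot x(t)\in(1-\lambda(t))f(x(t),0)+\lambda(t)F_M(x(t)). \tag{3}$$

One may think of $\lambda(t)$ as the fraction of time near $t$ during which the input is switched on.

**Definition 2.3** System (1) is *qualitatively detectable* if both of the following hold.

**(Z)** The only bounded solution of $\dot x=f(x,0)$ on $(-\infty,0]$ with $h(x)\equiv0$ is $x\equiv0$.

**(F)** Every finitely excited curve is bounded.

**Remark 2.4** For a linear system, (Z) says that no unobservable eigenvalue lies in the closed right half-plane. In general, iIOSS implies (Z): applying (2) on $[t-\tau,t]$ gives $\alpha(|x(t)|)\le\beta(\sup|x|,\tau)$ for every $\tau>0$. If $\mathbb U=\{0\}$, then iIOSS also implies (F), since a finitely excited curve is then a trajectory along which the integral in (2) is bounded. □

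### 2.1 iIOSS Lyapunov Functions

**Definition 2.5** A $C^1$ function $V:\mathbb R^n\to\mathbb R_{\ge0}$ is an *iIOSS Lyapunov function with gains* $\sigma_1,\sigma_2\in\mathcal K$ if, for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and some continuous positive definite $\kappa$,

$$\underline\alpha(|\xi|)\le V(\xi)\le\overline\alpha(|\xi|), \tag{4}$$

$$\nabla V(\xi)\cdot f(\xi,\mu)\le-\kappa(|\xi|)+\sigma_1(|h(\xi)|)+\sigma_2(|\mu|) \tag{5}$$

for all $\xi\in\mathbb R^n$ and $\mu\in\mathbb U$.

In [7], $V$ is only continuous and (5) is imposed on its viscosity subgradients.

## 3 Lyapunov Characterization

We prove two theorems.

**Theorem 1** *For a locally Lipschitz system (1), the following are equivalent.*

1. *The system is iIOSS.*
2. *The system has a smooth iIOSS Lyapunov function.*
3. *The system is qualitatively detectable.*

*If $f$ is only continuous, then $2\Leftrightarrow3\Rightarrow1$ still holds, and all three statements are equivalent when $\mathbb U=\{0\}$.*

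**Theorem 2** *Suppose that (2) holds with $\alpha,\beta,\gamma_1,\gamma_2$, and that for each $R>0$ there is $L_R$ with*

$$|f(\xi,\mu)-f(\zeta,\mu)|\le L_R\,\big(1+\gamma_2(|\mu|)\big)\,|\xi-\zeta|\qquad\forall\,\xi,\zeta\in B_R,\ \mu\in\mathbb U. \tag{6}$$

*Then for every $\varepsilon>0$ there is a smooth iIOSS Lyapunov function $V$ with gains $\sigma_1=\gamma_1$ and $\sigma_2=\gamma_2$ such that*

$$\alpha(|\xi|)-\varepsilon\le V(\xi)\le\beta(|\xi|,0)\qquad\forall\xi\in\mathbb R^n. \tag{7}$$

**Remark 3.1** For a locally Lipschitz system, (6) holds with every $\gamma_2$ if $\mathbb U$ is bounded, or if the local Lipschitz constants do not depend on $\mu$. For an input-affine system with locally Lipschitz vector fields, it holds whenever $\gamma_2$ grows at least linearly at infinity.

For any locally Lipschitz system, (6) can be arranged by increasing $\gamma_2$ outside a prescribed bounded interval. Indeed, let $L(s)$ be the least common Lipschitz constant on $B_s$ of the maps $f(\cdot,\mu)$ with $\mu\in\mathbb U$, $|\mu|\le s$. Increase $\gamma_2$ so that $\gamma_2(s)\ge L(s)$ for all $s$ beyond some $s_0$. Then (6) holds with $L_R=1+L(\max\{R,s_0\})$, and (2) is preserved. Thus Theorem 2 gives $(1\Rightarrow2)$ in Theorem 1. □

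**Remark 3.2** Section 4 shows that the growth rate in (6) is sharp, and that Lipschitz continuity cannot be replaced by Hölder continuity in $(1\Rightarrow2)$. Nor can one take $\varepsilon=0$ in (7). The system $\dot x=-x+u$, $y=0$ satisfies (2) with $\alpha(s)=\gamma_2(s)=s$ and $\beta(s,t)=se^{-t}$, so $\varepsilon=0$ would force $V(\xi)=|\xi|$. □

The equivalence of iIOSS and detectability for linear systems has the following nonlinear counterpart.

**Corollary 3.3** *Let $\dot x=f(x)$, $y=h(x)$ be a forward complete system without inputs, with $f$ and $h$ real analytic. Let $\mathcal N$ be the set of initial states whose output is zero for all $t\ge0$. The system is iIOSS if and only if the origin is globally asymptotically stable for the dynamics restricted to $\mathcal N$.*

### 3.1 Sufficiency

The implication $(2\Rightarrow1)$ is known, and we recall the argument of [2, 7] to show that it needs only continuity of $f$. It rests on the following result.

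**Lemma 3.4** ([2], Corollary IV.3) *For each continuous positive definite $\rho$ there is $\beta_0\in\mathcal{KL}$ with the following property. If $w\ge0$ is locally absolutely continuous on $[0,T)$, $v\ge0$ is measurable and locally essentially bounded, and $\dot w\le-\rho(w)+v$ almost everywhere, then $w(t)\le\beta_0(w(0),t)+2\int_0^tv$ on $[0,T)$.*

*Proof.* Theorem 1 ($2\Rightarrow1$ and $2\Rightarrow3$)

The function $\rho(s)=\min\{\kappa(r):\overline\alpha^{-1}(s)\le r\le\underline\alpha^{-1}(s)\}$ is continuous and positive definite. Along any trajectory,

$$\tfrac{d}{dt}V(x)\le-\rho(V(x))+\sigma_1(|h(x)|)+\sigma_2(|u|).$$

Lemma 3.4 gives (2) with $\alpha=\underline\alpha/2$, $\beta(s,t)=\beta_0(\overline\alpha(s),t)/2$ and $\gamma_i=\sigma_i$. By Remark 2.4, (Z) follows.

The left side of (5) is linear in the velocity. Hence a curve satisfying (3) obeys

$$\tfrac{d}{dt}V(x)\le\sigma_1(|h(x)|)+\lambda\,\sigma_2(M).$$

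For a finitely excited curve the right side is integrable, so the curve is bounded by (4). This is (F). ∎

### 3.2 Necessity

Both remaining parts, Theorem 2 and $(3\Rightarrow2)$, will follow from one converse theorem for an auxiliary system.

Let $\Omega\subseteq\mathbb R^k$ be nonempty, and let $G:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ and $c:\mathbb R^n\times\mathbb R^k\to\mathbb R_{\ge0}$ be continuous. An *arc* is a solution of $x'=G(x,\omega(s))$ on an interval $[0,S]$, $S\ge0$, with a bounded measurable control $\omega(s)\in\Omega$. Its *duration* is $S$ and its *cost* is $E=\int_0^Sc(x,\omega)\,ds$.

**Proposition 3.5** *Assume the following.*

**(R)** *On each ball, the maps $G(\cdot,\omega)$, $\omega\in\Omega$, have a common bound and a common Lipschitz constant, and the functions $c(\cdot,\omega)$ are equicontinuous.*

**(S)** *There are $\alpha,a\in\mathcal K_\infty$ such that every arc satisfies $\alpha(|x(S)|)\le a(|x(0)|)+E$.*

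**(A)** *For each annulus $A(r,R)$ there are $T,e>0$ such that every arc of duration $T$ in $A(r,R)$ has cost at least $e$.*

*Then for each $\varepsilon>0$ there are a smooth function $V$, a function $\underline\alpha\in\mathcal K_\infty$ and a continuous positive definite $\kappa$ such that, for all $\xi\in\mathbb R^n$ and $\omega\in\Omega$,*

$$\max\{\underline\alpha(|\xi|),\ \alpha(|\xi|)-\varepsilon\}\le V(\xi)\le a(|\xi|),\qquad \nabla V(\xi)\cdot G(\xi,\omega)\le c(\xi,\omega)-\kappa(|\xi|).$$

Steps 3 to 5 below adapt the standard smoothing tools of [5, 8, 9, 11]. Steps 1 and 2 provide the margin which lets us use them without increasing $c$.

*Proof.* It suffices to obtain the conclusion with $3\varepsilon$ in place of $\varepsilon$. Note that, by (A), any arc in $A(r,R)$ has duration at most $T(1+E/e)$.

*Step 1: a strict form of (S).* Put $\alpha_0=\alpha^2/(\alpha+\varepsilon)\in\mathcal K_\infty$. The difference $d=\alpha-\alpha_0=\varepsilon\alpha/(\alpha+\varepsilon)$ is of class $\mathcal K$ and is less than $\varepsilon$. We will find a continuous positive definite $\eta:\mathbb R^n\to\mathbb R_{\ge0}$ such that every arc satisfies

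$$2\int_0^S\eta(x)\,ds\le\Delta:=a(|x(0)|)+E-\alpha_0(|x(S)|). \tag{8}$$

By (S), $\Delta\ge0$. Fix an annulus $A=A(r,R)$, and let $\tau$ be the total time that the arc spends in $A$. We claim that $\tau\le C_A\Delta$, with $C_A\ge1$ independent of the arc.

Choose $e_0>0$ and $r_0\in(0,r)$ with $a(r_0)+e_0<\alpha(r)$, and put $R_0=\alpha^{-1}(a(R)+e_0)$. By (S), an arc with both ends in $A$ and cost at most $e_0$ lies in $A(r_0,R_0)$. Its duration is therefore at most some constant $C_0$.

Now take any arc which meets $A$. Let $s^*$ be its last time in $A$, and let $E^*$ be its cost on $[0,s^*]$. Divide $[0,s^*]$ into at most $1+E^*/e_0$ intervals of cost at most $e_0$. In each of them, the first and last visits to $A$ are at most $C_0$ apart. Hence

$$\tau\le C_0(1+E^*/e_0).$$

Applying (S) on $[s^*,S]$ gives $\alpha_0(|x(S)|)\le a(R)+E-E^*$, and so $E^*\le a(R)+\Delta$.

Next let $r_1=\max\{r,|x(S)|\}$. The arc passes through a point of norm at least $r_1$, so (S) gives $a(|x(0)|)+E\ge\alpha(r_1)$. Therefore $\Delta\ge d(r_1)\ge d(r)>0$. Together these bounds give

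$$\tau\le C_0\left(\frac{1+a(R)/e_0}{d(r)}+\frac1{e_0}\right)\Delta,$$

which proves the claim.

For $j\ge1$ let $A_j=A(1/(j+1),j+1)$, and let $\chi_j:\mathbb R^n\to[0,1]$ be continuous and positive exactly on the interior of $A_j$. Then $\eta=\sum_j2^{-j-1}\chi_j/C_{A_j}$ satisfies (8).

*Step 2: the required supply.* For an arc, put

$$J=a(|x(0)|)+\int_0^S\big(c(x,\omega)-\eta(x)\big)\,ds.$$

Let $V_0(\xi)$ be the infimum of $J$ over all arcs which *end* at $\xi$. From (8),

$$J\ge\alpha_0(|x(S)|)\qquad\text{and}\qquad a(|x(0)|)+E\le2J.$$

The first inequality and the arc of duration zero give $\alpha_0(|\xi|)\le V_0(\xi)\le a(|\xi|)$. By concatenation, every arc satisfies

$$V_0(x(S))\le V_0(x(0))+\int_0^S\big(c(x,\omega)-\eta(x)\big)\,ds. \tag{9}$$

We show that $V_0$ is continuous. At the origin this follows from its bounds. Fix an annulus $A(r,R)$ and $\delta\in(0,1)$, and choose $r'\in(0,r)$ with $a(r')\le\delta$.

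For $\xi\in A(r,R)$, take an arc ending at $\xi$ with $J\le V_0(\xi)+\delta$. If it meets $B_{r'}$, discard the part before its last visit. The discarded part has $J\ge0$, so the value of $J$ increases by at most $a(r')$. We thus have an arc in $\{|x|\ge r'\}$ with

$$J\le V_0(\xi)+2\delta,\qquad a(|x(0)|)+E\le2a(R)+4.$$

By (S) this arc lies in a ball $B_{R'}$, and by (A) its duration is at most some $S'$. Neither $R'$ nor $S'$ depends on $\xi$.

Solve the equation backward from a point $\zeta$ with the same control. Let $L$ be the Lipschitz constant of $G$ on $B_{R'+1}$. If $\exp(LS')|\zeta-\xi|<1$, Gronwall's lemma shows that the new arc exists on the whole interval and stays within $\exp(LS')|\zeta-\xi|$ of the old one. By (R) and continuity of $a$ and $\eta$, the two values of $J$ differ by at most $\delta$ once $|\zeta-\xi|$ is below a threshold independent of $\xi$. Then $V_0(\zeta)\le V_0(\xi)+3\delta$. Exchanging $\xi$ and $\zeta$ shows that $V_0$ is uniformly continuous on $A(r,R)$.

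*Step 3: smoothing on a ball.* We claim that for all $R,\delta>0$ there is a smooth $\widetilde W$ with

$$V_0-\delta\le\widetilde W\le V_0,\qquad\nabla\widetilde W\cdot G\le c-\eta+\delta\qquad\text{on }B_R\times\Omega. \tag{10}$$

For $\nu>0$ consider the locally Lipschitz function

$$V_\nu(\xi)=\min_{\zeta\in\mathbb R^n}\Big\{V_0(\zeta)+\frac{|\xi-\zeta|^2}{2\nu}\Big\}.$$

If $\xi\in B_{R+1}$ and $\zeta$ is a minimizer, then

$$\frac{|\xi-\zeta|^2}{2\nu}\le V_0(\xi)-V_0(\zeta)\le a(R+1).$$

So $|\xi-\zeta|\to0$ uniformly as $\nu\to0$. By uniform continuity of $V_0$ on $B_{R+2}$, it follows that $|\xi-\zeta|^2/\nu\to0$ and $V_\nu\to V_0$, uniformly on $B_{R+1}$.

Suppose $V_\nu$ is differentiable at $\xi\in B_{R+1}$. Let $x$ and $z$ be the arcs from $\xi$ and $\zeta$ with the same constant control $\omega$. By (9), for small $s>0$,

$$V_\nu(x(s))-V_\nu(\xi)\le\int_0^s\big(c(z,\omega)-\eta(z)\big)+\frac{|x(s)-z(s)|^2-|\xi-\zeta|^2}{2\nu}.$$

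Divide by $s$ and let $s\to0$. For small $\nu$, with $L$ the Lipschitz constant of $G$ on $B_{R+2}$, we obtain

$$\nabla V_\nu(\xi)\cdot G(\xi,\omega)\le c(\zeta,\omega)-\eta(\zeta)+L|\xi-\zeta|^2/\nu.$$

By (R), we can fix $\nu$ so that $|V_\nu-V_0|\le\delta/4$ on $B_{R+1}$, and $\nabla V_\nu\cdot G\le c-\eta+\delta/2$ almost everywhere on $B_{R+1}$ for all $\omega$.

Convolve $V_\nu$ with a smooth probability density supported in $B_\varrho$, where $\varrho<1$. At $\xi\in B_R$, the gradient of the convolution is an average of vectors $\nabla V_\nu(\xi')$ with $|\xi'-\xi|\le\varrho$. If $L'$ is a Lipschitz constant for $V_\nu$ on $B_{R+1}$, then for almost all such $\xi'$,

$$\nabla V_\nu(\xi')\cdot G(\xi,\omega)\le c(\xi',\omega)-\eta(\xi')+\delta/2+LL'\varrho.$$

For small $\varrho$, the convolution minus $\delta/2$ therefore satisfies (10).

*Step 4: gluing.* Let $\{\psi_i\}_{i\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^n\setminus\{0\}$, with compact supports $K_i\subset\mathbb R^n\setminus\{0\}$. Choose $\delta_i>0$ such that

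$$\delta_i\le\min\Big\{\varepsilon,\ \tfrac12\min_{K_i}V_0\Big\},\qquad\delta_i\Big(1+\sup_{K_i\times\Omega}|\nabla\psi_i\cdot G|\Big)\le2^{-i-1}\min_{K_i}\eta.$$

Let $W_i$ satisfy (10) with $\delta=\delta_i$ on a ball containing $K_i$. Put $W=\sum_i\psi_iW_i$ and $W(0)=0$. Then

$$\max\{V_0/2,\ V_0-\varepsilon\}\le W\le V_0.$$

Thus $W$ is continuous, and it is smooth away from $0$. Since $\sum_i\nabla\psi_i=0$, we have, away from $0$,

$$\nabla W\cdot G=\sum_i\psi_i\,\nabla W_i\cdot G+\sum_i(W_i-V_0)\,\nabla\psi_i\cdot G\le c-\eta/2.$$

*Step 5: the origin.* For $j\ge1$ choose a smooth $\theta_j:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,2^{-j}\varepsilon]$ and $1$ on $[2^{1-j}\varepsilon,\infty)$. Put $\rho_j(s)=\int_0^s\theta_j$. Each $\rho_j\circ W$ vanishes near $0$ and so is smooth on $\mathbb R^n$.

Choose weights $\pi_j>0$ with $\sum\pi_j=1$ and $\sum\pi_j\|\rho_j\circ W\|_{C^j(B_j)}<\infty$. Put $\rho=\sum\pi_j\rho_j$. Then $V=\rho\circ W$ is smooth on $\mathbb R^n$.

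We have $0<\rho'\le1$ on $(0,\infty)$ and $\rho'=1$ on $[\varepsilon,\infty)$. Hence $\rho\in\mathcal K_\infty$ and $s-\varepsilon\le\rho(s)\le s$, which gives

$$\max\{\rho(\alpha_0(|\xi|)/2),\ \alpha(|\xi|)-3\varepsilon\}\le V(\xi)\le a(|\xi|).$$

Because $c\ge0$ and $0\le\rho'\le1$,

$$\nabla V\cdot G\le c-\rho'(W)\,\eta/2.$$

This also holds at the origin, where $\nabla V$ and $\eta$ vanish. Take $\kappa(r)=\min_{|\xi|=r}\rho'(W(\xi))\eta(\xi)/2$. ∎

To handle unbounded inputs we use a change of time familiar from impulsive control. Given gains $\gamma_1,\gamma_2$, write $\ell(\xi,\mu)=\gamma_1(|h(\xi)|)+\gamma_2(|\mu|)$ and

$$g(\xi,\mu)=\frac{f(\xi,\mu)}{1+\gamma_2(|\mu|)},\qquad c_0(\xi,\mu)=\frac{\ell(\xi,\mu)}{1+\gamma_2(|\mu|)},\qquad t(s)=\int_0^s\frac{ds'}{1+\gamma_2(|u(s')|)}. \tag{11}$$

For bounded $u$, the map $s\mapsto t(s)$ is bi-Lipschitz. The functions $c_0(\cdot,\mu)$ are uniformly bounded and equicontinuous on each ball. Multiplying by $1+\gamma_2(|\mu|)\ge1$ shows that

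$$\nabla V\cdot g\le c_0-\kappa(|\xi|)\quad\Longrightarrow\quad\nabla V\cdot f\le\ell-\kappa(|\xi|). \tag{12}$$

*Proof.* (Theorem 2)

We apply Proposition 3.5 with $\Omega=\mathbb U$, $G=g$ and $c=c_0$. The change of time (11) turns an arc into a trajectory of (1) with $\int\ell\,dt=E$. Since $1/(1+\gamma_2)\ge1-c_0$, this trajectory has duration $t(S)\ge S-E$.

Thus (2) gives (S) with $a=\beta(\cdot,0)$. This function is of class $\mathcal K_\infty$, since (2) at $t=0$ gives $a\ge\alpha$.

For (A), put $e=\alpha(r)/2$ and choose $T>e$ with $\beta(R,T-e)<e$. An arc of duration $T$ in $A(r,R)$ with $E<e$ would give $\alpha(r)\le\beta(R,T-e)+E<\alpha(r)$, which is impossible.

By (6), the maps $g(\cdot,\mu)$ have Lipschitz constant $L_R$ on $B_R$. For (R) it remains to show that $g(0,\cdot)$ is bounded on $\mathbb U$. Suppose that $M_k=|g(0,\mu_k)|\to\infty$. On $B_1$, the component of $g(\cdot,\mu_k)$ in the direction of $g(0,\mu_k)$ is at least $M_k-L_1$. For large $k$, the arc from $0$ with constant control $\mu_k$ therefore reaches the unit sphere within time $1/(M_k-L_1)$. Its cost tends to zero, because $c_0$ is bounded on $B_1\times\mathbb U$. But (S) requires a cost of at least $\alpha(1)$.

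The theorem now follows from Proposition 3.5 and (12). ∎

### 3.3 The Trajectory Criterion

We turn to $(3\Rightarrow2)$, with $f$ only continuous. Here the gains themselves must be constructed. Two compactness lemmas turn (Z) and (F) into quantitative statements. The first uses the limiting argument familiar from invariance principles, and the second uses the usual closure argument for relaxed controls.

Define the *residual* of an absolutely continuous curve to be

$$\int\big(|\dot x-f(x,0)|+|h(x)|\big)\,dt.$$

**Lemma 3.6** *Assume (Z), and let $0<r\le R$. There are $T,e>0$ such that an absolutely continuous curve $x:[0,S]\to B_R$ with $|x(S)|\ge r$ has residual greater than $e$ in each of the following cases:*

*(i) $S=T$;*

*(ii) $S\le T$ and $|x(0)|\le e$.*

*Proof.* Otherwise, for each integer $k\ge1$ there is a curve $x_k$ violating the statement with $T=k$ and $e=1/k$. Shift it to end at time $0$, and extend it to $(-\infty,0]$ by its initial value.

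On each fixed interval $[-\tau,0]$ the residuals tend to zero. In case (i), the constant part eventually lies outside this interval. In case (ii), the integrand on the constant part tends to zero, since $f(0,0)=0$ and $h(0)=0$.

So on each such interval, $x_k(t)$ differs by $o(1)$ from $x_k(0)-\int_t^0f(x_k,0)$. These latter curves have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence of $x_k$ converges locally uniformly. The limit is a solution of $\dot x=f(x,0)$ in $B_R$ with $h(x)\equiv0$ and $|x(0)|\ge r$, contrary to (Z). ∎

**Lemma 3.7** *Assume (Z) and (F). For each integer $j\ge1$ there is an integer $k=k_j>j$ with the following property. There is no pair consisting of an absolutely continuous $x:[0,S]\to A(j,k)$ and a measurable $v:[0,S]\to\mathbb U$ such that $|x(0)|=j$, $|x(S)|=k$, $|v|\le j$, and*

$$\int_0^S|\dot x-f(x,v)|\,dt\le\frac1k,\qquad\operatorname{meas}\{|h(x)|>j\}\le\frac1k,\qquad\operatorname{meas}D\le j^2, \tag{13}$$

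*where $D=\{t:\max(|v(t)|,|h(x(t))|)>1/k\}$.*

*Proof.* Fix $j$, and suppose that such a pair $(x_k,v_k)$ exists for every $k>j$. Let $D_k$ be the corresponding set. For integers $j\le i\le k$, let $t_{k,i}$ be the first time at which $|x_k|=i$.

We first bound $t_{k,i}$ for fixed $i>j$. Take $T,e$ from Lemma 3.6 with $r=j$ and $R=i$. On $[0,t_{k,i}]$, the quantity $|f(x_k,v_k)-f(x_k,0)|+|h(x_k)|$ is bounded by a constant $C_i$. For large $k$ it is at most $e/(2T)$ outside $D_k$, by uniform continuity of $f$. We bound the residual on $[0,t_{k,i}]$ from below by Lemma 3.6(i) and from above by (13):

$$e\Big(\frac{t_{k,i}}T-1\Big)\le1+C_ij^2+\frac{e\,t_{k,i}}{2T}.$$

Hence $t_{k,i}$ is bounded in $k$. Along a diagonal subsequence, $t_{k,i}\to t_i<\infty$ for every $i$. The $t_i$ are strictly increasing, because

$$1\le|x_k(t_{k,i+1})-x_k(t_{k,i})|\le\frac1k+(t_{k,i+1}-t_{k,i})\max_{B_{i+1}\times B_j}|f|.$$

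For large $k$, the curve $x_k$ is defined on $[0,t_i]$ and lies in $B_{i+1}$ there. On this interval it is within $1/k$ of $x_k(0)+\int_0^tf(x_k,v_k)$, and the integrands are uniformly bounded. Let $\lambda_k$ be the indicator function of $D_k$. After a further diagonal extraction, we have on every $[0,t_i]$

$$x_k\to x\ \text{uniformly},\qquad f(x_k,v_k)\rightharpoonup\dot x\ \text{ and }\ \lambda_k\rightharpoonup\lambda\ \text{ weakly in }L^2.$$

Here $x$ is locally Lipschitz on $[0,\sup_it_i)$ and $|x(t_i)|=i$. In particular $x$ is unbounded. We show that it is finitely excited, which contradicts (F).

Put $z_k=(1-\lambda_k)f(x,0)+\lambda_kf(x,v_k)$. Since $|v_k|\le1/k$ outside $D_k$, the difference $z_k-f(x_k,v_k)$ tends to zero uniformly on $[0,t_i]$. The pair $(\lambda_k(t),z_k(t))$ lies in the compact convex set

$$\big\{\big(l,\ (1-l)f(x(t),0)+lw\big):0\le l\le1,\ w\in F_j(x(t))\big\}.$$

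By Mazur's lemma, so does $(\lambda(t),\dot x(t))$ for almost every $t$. This is (3) with $M=j$, and $\int\lambda\le j^2$.

If $h(x(t))\ne0$, then $t\in D_k$ for all large $k$. By Fatou's lemma, such times form a set of measure at most $j^2$. In the same way, the second bound in (13) shows that $|h(x)|\le j$ almost everywhere, and hence everywhere. So $x$ is finitely excited. ∎

We now embed (1) in a Lipschitz system whose velocity is chosen freely, with a charge for departing from the original dynamics. The link between robustness to such perturbations and smooth Lyapunov functions is classical [5, 13].

*Proof.* Theorem 1 ($3\Rightarrow2$)

*The gains.* Let $k_j$ be as in Lemma 3.7. Choose $\gamma_1,\gamma_2\in\mathcal K_\infty$ and a continuous $N:\mathbb R^n\to[1,\infty)$ such that, for all $j\ge1$,

$$\begin{gathered}\gamma_1(1/k_j)\ge1/j,\qquad\gamma_2(1/k_j)\ge1/j,\qquad\gamma_1(j)\ge jk_j,\\ N(\xi)\ge jk_j\quad\text{if }|\xi|\ge j,\\ \gamma_2(|\mu|)\ge jk_j\,|f(\xi,\mu)-f(\xi,0)|\quad\text{if }|\mu|\ge j,\ |\xi|\le k_j.\end{gathered} \tag{14}$$

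This is possible. The lower bounds imposed near the argument zero tend to zero, and on a bounded set the other requirements involve only finitely many $j$.

*The auxiliary system.* Define $g$ and $c_0$ by (11). For $|\xi|\le j\le|\mu|$, (14) gives

$$|g(\xi,\mu)|\le\frac{|f(\xi,0)|}{1+\gamma_2(|\mu|)}+\frac1{jk_j}.$$

So $g(\cdot,\mu)\to0$ uniformly on balls as $|\mu|\to\infty$. Since $g$ is continuous, the maps $g(\cdot,\mu)$ are uniformly bounded and equicontinuous on each ball.

Choose a smooth positive function $b$ with $b(\xi)\ge|g(\xi,\mu)|$ for all $\xi$ and $\mu$. For $\omega=(\mu,w)\in\Omega:=\mathbb U\times B_1$, put

$$G(\xi,\omega)=b(\xi)w,\qquad c(\xi,\omega)=c_0(\xi,\mu)+N(\xi)\,|b(\xi)w-g(\xi,\mu)|.$$

Then (R) holds. We verify (A) and (S).

*Arcs of small cost.* On $B_R\times\Omega$, the function $|G(\xi,\omega)-f(\xi,0)|+|h(\xi)|$ is bounded. It also tends to zero uniformly as $c(\xi,\omega)\to0$, because small $c$ forces $|\mu|$, $|h(\xi)|$ and $|G-g|$ to be small. Let $T,e$ be given by Lemma 3.6 for $r\le R$. There is then $K>0$ such that

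$$|G(\xi,\omega)-f(\xi,0)|+|h(\xi)|\le\frac e{2T}+Kc(\xi,\omega)\qquad\text{on }B_R\times\Omega.$$

Every arc covered by Lemma 3.6 therefore has cost at least $e/(2K)$. Case (i) of the lemma gives (A).

Now take $R=r$, and consider an arc with $|x(0)|<\min\{e,r\}$ which reaches the sphere of radius $r$. Stop it on first arrival. If its duration is at most $T$, use case (ii). Otherwise use case (i) on its last $T$ units of time. In both cases its cost is at least $e/(2K)$. It follows that the nondecreasing function

$$\Phi(s)=\sup\{|x(S)|:\text{arcs with }|x(0)|\le s\text{ and }E\le s\}$$

tends to zero as $s\to0$.

*Arcs of bounded cost.* We claim that $\Phi(j)\le k_j$. If not, some arc of cost at most $j$ lies in $A(j,k_j)$ and joins its inner sphere to its outer sphere. Let $u$ be the first component of its control. After the change of time (11),

$$\int\Big(\gamma_1(|h(x)|)+\gamma_2(|u|)+N(x)\,|\dot x-f(x,u)|\Big)\,dt\le j.$$

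Put $v=u$ where $|u|\le j$, and $v=0$ elsewhere. By (14), the integrand is

- at least $jk_j\,|\dot x-f(x,v)|$ almost everywhere;
- at least $jk_j$ where $|h(x)|>j$;
- at least $1/j$ where $\max(|v|,|h(x)|)>1/k_j$.

These give the three bounds (13) with $k=k_j$, contrary to Lemma 3.7.

Thus $\Phi$ is finite and has a majorant $\varphi\in\mathcal K_\infty$. Every arc satisfies $|x(S)|\le\varphi(|x(0)|+E)$, which is (S) with $\alpha=\varphi^{-1}$ and $a(s)=s$.

*Conclusion.* Let $V$ be given by Proposition 3.5. Taking $w=g(\xi,\mu)/b(\xi)$ yields $\nabla V\cdot g\le c_0-\kappa(|\xi|)$. By (12), $V$ is a smooth iIOSS Lyapunov function. Together with Section 3.1 and Remarks 2.4 and 3.1, this completes the proof of Theorem 1. ∎

*Proof.* (Corollary 3.3)

The set $\mathcal N$ is closed and forward invariant. Necessity follows from (2). For sufficiency we check (F) and (Z).

A finitely excited curve is here a solution. On a finite interval it is bounded, by forward completeness. On $[0,\infty)$ its output is analytic and vanishes on a set of positive measure, so it vanishes identically. The solution then lies in $\mathcal N$ and converges to $0$. This proves (F).

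Let $x$ be a bounded solution on $(-\infty,0]$ with zero output. By analyticity, its forward continuation also has zero output. So $x$ lies in a compact subset of $\mathcal N$. Stability and continuous dependence make attraction uniform on compact subsets of $\mathcal N$. Since $x(t)$ is reached from $x(t-\tau)$ in time $\tau$ for every $\tau>0$, we get $x(t)=0$. This proves (Z). ∎

## 4 Examples

The first example shows that, for every prescribed rate of growth of the Lipschitz constants, condition (6) can be necessary as well as sufficient. The use of level sets with corners to exclude $C^1$ functions comes from [11].

**Example 4.1** Let $\Lambda\in\mathcal K_\infty$. On $\mathbb R^2$ define

$$H(\xi)=\exp\big(-(\xi_1\xi_2)^{-2}\big)\,(-\operatorname{sgn}\xi_2,\ \operatorname{sgn}\xi_1),$$

with $H=0$ on the axes. This vector field is smooth, because the scalar factor is flat along the axes. With $\mathbb U=\mathbb R$, consider

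$$\dot x=-x+\operatorname{sgn}(u)\,\Lambda(|u|)\,H(x),\qquad y=0.$$

The axes and the open quadrants are invariant, and $H$ is tangent to the level sets of $|\xi_1|+|\xi_2|$. This norm therefore decays exactly like $e^{-t}$ for every input. So (2) holds with *every* pair of gains.

Nevertheless, a $C^1$ iIOSS Lyapunov function with input gain $\gamma_2$ exists if and only if $\Lambda/(1+\gamma_2)$ is bounded. For this system, that is exactly condition (6).

The "if" part is Theorem 2. Conversely, (5) with $\mu=\pm s$ gives

$$\Lambda(s)\,|\nabla V(\xi)\cdot H(\xi)|\le\gamma_2(s)+\nabla V(\xi)\cdot\xi.$$

If $\Lambda/(1+\gamma_2)$ is unbounded, then $\nabla V\cdot H\equiv0$. Approaching $(1,0)$ from above and from below shows that $\nabla V(1,0)$ is orthogonal to both $(-1,1)$ and $(1,1)$. So $\nabla V(1,0)=0$, which contradicts (5) with $\mu=0$. □

The second example shows that $(1\Rightarrow2)$ fails for every Hölder exponent below one. Its first two equations follow the counterexample of Pliś [10] to relaxation without a Lipschitz condition.

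**Example 4.2** Let $0<\theta<1$ and $q=(1-\theta)/4$. With $\mathbb U=\mathbb R$ and $y=(x_1,x_2)$, consider

$$\dot x_1=u,\qquad\dot x_2=|x_1|+|x_2|^\theta,\qquad\dot x_3=-x_3+u^2\min\{x_3^2,\ |x_2|^{-q}\}.$$

The minimum is read as $x_3^2$ when $x_2=0$, and it is then locally Lipschitz. So $f$ is locally $\theta$-Hölder.

We first verify iIOSS. Take $\gamma_1(s)=2s+s^\theta$ and $\gamma_2(s)=s+s^2+s^4$, and let $E$ be the integral in (2). Since $\frac d{dt}|y|\le-|y|+\gamma_1(|y|)+|u|$, we have

$$|y(t)|\le e^{-t}|y(0)|+E.$$

Along any trajectory, $x_2$ is nondecreasing. Thus $\{x_2=0\}$ is an interval, and in its interior $x_1=0$ and $u=0$ almost everywhere. On the set of times $P=\{0<|x_2|\le1\}$, the bound $\dot x_2\ge|x_2|^\theta$ gives

$$\int_P|x_2|^{-2q}\,dt\le\int_{-1}^1|z|^{-(1+\theta)/2}\,dz=:C^2<\infty.$$

Where $|x_2|>1$, the minimum is at most $1$. The Cauchy–Schwarz inequality on $P$ now gives

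$$|x_3(t)|\le e^{-t}|x_3(0)|+E+C\sqrt E.$$

Hence $|x(t)|\le2e^{-t}|x(0)|+\varphi(E)$, where $\varphi(E)=2E+C\sqrt E$. This implies (2) with $\alpha(s)=\varphi^{-1}(s/2)$ and $\beta(s,t)=\varphi^{-1}(2se^{-t})$. The equation for $y$ has linear growth, so the estimate also shows that the system is forward complete.

Suppose that $V$ were a $C^1$ iIOSS Lyapunov function. The output vanishes at $(0,0,z)$. Averaging (5) there over $\mu=\pm1$ gives

$$(z^2-z)\,\partial_3V(0,0,z)\le\sigma_2(1).$$

Since $1/(z^2-z)$ is integrable on $[2,\infty)$, the function $V(0,0,z)$ stays bounded as $z\to\infty$. This contradicts (4). □
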